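\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\bf\Large Conservative Counterfactual Curves under Confounding}\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em
Quantile curves are the flattest counterfactual curves with given marginals.
When the dose is confounded, a population of quantile curves may be unable to
produce the observed data. We find the flattest curves that match both the
counterfactual marginals and the joint law of the observed dose and outcome,
with no model for the confounding. The solution is unique, and each subject's
whole curve is a function of the one point observed on it. Under overlap, the
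smallest mean squared slope is the value of a convex problem for one function
on the unit square. It exceeds the value for quantile curves by an amount
comparable to a weighted Cram\'er--von Mises distance. We give a first order
formula for the curves and a consistent estimator that needs no bandwidth.
}
\end{quote}

\section{Introduction}

A subject takes a dose $A\in[0,1]$ and we record $Y=Y(A)$, a single point on the
counterfactual curve ${\cal Y}=(Y(a):0\le a\le1)$. Suppose that the law $P_a$ of
each $Y(a)$, with cdf $F_a$, is known from a trial or by adjustment.
\citet{bkw} proposed to fill in the rest of the curve conservatively, using the
joint law with these marginals that makes the treatment effect smallest. For
several measures of the effect this law is the quantile process $F_a^{-1}(U)$,
with $U$ uniform, and the imputed curve is
\begin{equation}\label{eq::quantile}
a\mapsto F_a^{-1}(F_A(Y)).
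\end{equation}

Two identified objects appear in (\ref{eq::quantile}): the marginals, and the
law $P$ of the observed pair $(A,Y)$. Only the first enters the minimization.
If everyone followed a quantile curve, then the {\em observed rank}
$$
V=F_A(Y)
$$
would be uniform, however the doses were chosen. Under confounding it need not
be. It is not uniform in the simulation of \citet{bkw}, as we show in
Section \ref{section::examples}. The curves (\ref{eq::quantile}) then fail to
have the marginals from which they were built. So what are the flattest curves
that pass through the observed points and also have the right marginals?

Let $e(f)=\int_0^1f'(a)^2da$ for absolutely continuous $f$, and $e(f)=\infty$
otherwise. Let ${\cal J}$ be the set of laws $J$ of $(A,{\cal Y})$ on
$[0,1]\times C[0,1]$ such that
$$
Y(a)\sim P_a\ \text{ for every }a,\qquad (A,Y(A))\sim P .
$$
The dose may depend on the curve in any way. We minimize the
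{\em differential effect}:
$$
\psi(J)=\E_J[e({\cal Y})],\qquad \psi_*=\inf_{J\in{\cal J}}\psi(J).
$$
Thus $\psi_*$ is the sharp lower bound available from a trial together with an
observational study of the same population whose confounders are unknown. Write
$\psi_0$ for the differential effect of the quantile process, which is the sharp
bound from the trial alone.

Our main result is that the minimizer $J_*$ is unique and deterministic given
$(A,Y)$. It therefore defines a conservative curve $Y_*(a)$ for each subject.
This curve is (\ref{eq::quantile}) exactly when $V$ is uniform. Otherwise ranks
change with the dose, but two subjects can exchange order only between their
two observed doses. We then compute $\psi_*$. It can be positive even when $P_a$
does not depend on $a$, so confounded data can reveal an effect that a trial of
any size would miss.

{\bf Related Work.}
The optimality of the quantile process given only the marginals is treated by
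\citet{pass} and \citet{bj}, and its causal use is due to \citet{bkw}. Those
authors also give a version conditional on covariates, which does reproduce the
data if one conditions on all the confounders. The uniformity of $V$ under rank
preservation is the moment condition of \citet{ch} with a constant instrument.

That experimental and observational data together restrict joint counterfactuals
goes back at least to \citet{tp}; see \citet{long} and \citet{knox} for designs
that collect both. The closest result we know is that of \citet{sakaguchi}, who
finds the identified set for a binary treatment. There one subtracts the
subjects who chose $a$ from $P_a$, which identifies the law of $Y(a)$ among the
others, and applies the Fr\'echet--Hoeffding bounds within each group. With a
continuous dose the subjects who chose $a$ have probability zero, and the
subtraction gives nothing. We know of no earlier solution of the continuous
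problem.

In rank coordinates, a law in ${\cal J}$ is a generalized incompressible flow in
the sense of \citet{brenier89}. The functional in Section \ref{section::effect}
is a weighted form of the two-phase kinetic energy of \citet{brenier97}, with
the difference that our subjects pass from one phase to the other. Transport
with random stopping or passage times, but without the intermediate marginals,
is studied by \citet{gkp} and \citet{toll}.

{\bf Paper Outline.}
Section \ref{section::kink} solves a special case by hand, and
Section \ref{section::background} collects assumptions and tools. Uniqueness is
proved in Section \ref{section::law}. Section \ref{section::effect} computes the
effect and approximates the curves. Estimation is the subject of
Section \ref{section::inference}. We close with examples and a few remarks.

\section{Kinked Curves}
\label{section::kink}

A calculation with means shows why the observed law matters. Let
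$$
\Pi(a)=\P(A\le a),\qquad I(a)=\one(A\le a),\qquad \mu(a)=\E[Y(a)],\qquad
\gamma=\E[Y]-\E[\mu(A)].
$$
The number $\gamma$ is what subjects gain by taking their own doses instead of
doses drawn at random from $\Pi$. It is the same for all $J\in{\cal J}$. Flat
curves would leave nothing to gain.

\begin{lemma}\label{lemma::kink}
Suppose that $A$ is not constant, $\E[Y(0)^2]<\infty$ and $\psi(J)<\infty$. Then
\begin{equation}\label{eq::moment}
\psi(J)\ \ge\ \int_0^1\mu'(a)^2da+\frac{\gamma^2}{\int_0^1\Pi(a)(1-\Pi(a))da}.
\end{equation}
Equality holds if and only if
\begin{equation}\label{eq::kink}
Y(a)=Z_0+g(a)-\beta(a-A)_+
\end{equation}
for a random variable $Z_0$, a fixed function $g$ and a constant $\beta$. In that
case $\beta=\gamma/\int\Pi(1-\Pi)$.
\end{lemma}

\begin{proof}
Let $Z(a)=Y(a)-\mu(a)$, so that $\psi(J)=\int\mu'^2+\E\int Z'^2$. Since
$Z(A)=Z(1)-\int IZ'$ and $\E[Z'(a)]=0$, we have $\gamma=-\E\int(I-\Pi)Z'$. Apply
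the Cauchy--Schwarz inequality. Equality means that $Z'=-\beta(I-\Pi)$, which is
(\ref{eq::kink}).
\end{proof}

A population of the form (\ref{eq::kink}) is therefore the flattest one
consistent with its own data, whatever the dependence between $Z_0$ and $A$.
Its subjects move in parallel until they reach their observed doses, and in
parallel again afterwards. The general solution has the same two phases, with
rank preservation in place of parallel motion.

\section{Background}
\label{section::background}

{\bf Assumptions.} We use the following conditions.

\medskip\noindent
(C1) Each $P_a$ has a finite variance and a density $p_a\le L$, and its support
is an interval.\\
(C2) $A$ has a density, and the law of $Y$ given $A$ almost surely has no atoms.\\
(C3) Some $J\in{\cal J}$ has $\psi(J)<\infty$.
\medskip

Condition (C3) holds if the true differential effect is finite. A sufficient
condition in terms of observables is given in Theorem \ref{thm::formula}.

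\citet{bkw} weight $Y'(a)^2$ by the density $\pi$ of $A$. If $\pi$ is bounded away
from $0$ and $\infty$, the change of dose scale $dt\propto da/\pi(a)$ turns their
functional into a constant multiple of ours. Their quadratic effect,
$\E\iint(Y(a)-Y(b))^2d\Pi(a)d\Pi(b)$, is not suited to our question, since moving
a curve at the single dose $A$ does not change it.

\bigskip

{\bf Superposition.}
We use Theorem 8.2.1 of \citet{ags}. Let $(\nu_a:s\le a\le t)$ be a weakly
continuous family of probability measures on $\mathbb{R}$. Suppose that
$\partial_a\nu_a+\partial_y(v\nu_a)=0$ in the sense of distributions, where $v$ is
Borel and $\iint v^2d\nu_a\,da<\infty$. Then there is a process $Z$ with marginals
$\nu_a$ whose paths are absolutely continuous and satisfy $Z'(a)=v(a,Z(a))$
almost everywhere.

\bigskip

{\bf Ranks.}
The next lemma says that any excess over the effect of the quantile process is
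spent on changing ranks. The argument is a familiar one for the one-dimensional
continuity equation \citep[see][]{gusev}.

\begin{lemma}\label{lemma::rank}
Let $Z$ be a process on $[s,t]\subset[0,1]$ with absolutely continuous paths and
$\E\int Z'^2<\infty$. Suppose that $Z(a)$ has cdf $F_a$ and density $p_a\le L$.
Then the rank $U(a)=F_a(Z(a))$ has absolutely continuous paths, and
$\E[U'(a)|U(a)]=0$ for almost every $a$. The quantile process of these marginals
has a version $\tilde Z$ with absolutely continuous paths and constant rank, and
\begin{equation}\label{eq::pythagoras}
\E\int Z'^2=\E\int\tilde Z'^2+\E\int\frac{U'(a)^2}{p_a(Z(a))^2}\,da .
\end{equation}
\end{lemma}

\begin{proof}
Let $v(a,y)=\E[Z'(a)|Z(a)=y]$. The function $F(a,y)=F_a(y)$ is continuous. For a
test function $\zeta$, differentiating
$\int\zeta F_a\,dy=\E\int_{Z(a)}^\infty\zeta$ shows that $\partial_aF=-pv$ weakly.
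Also $\partial_yF=p$. Both derivatives are in $L^2(da\,dy)$ because $p\le L$.

Let a superscript $\epsilon$ denote mollification in $(a,y)$. On compact
subintervals of $(s,t)$,
$$
\frac{d}{da}F^\epsilon(a,Z(a))=p^\epsilon(a,Z(a))\,Z'(a)-(pv)^\epsilon(a,Z(a)).
$$
For any $h$ we have $\E\int h(a,Z(a))^2da\le L\|h\|_2^2$. Hence the right side
converges in $L^1(d\P\,da)$. It follows that $U$ is absolutely continuous, with
\begin{equation}\label{eq::chain}
U'(a)=p_a(Z(a))\,\{Z'(a)-v(a,Z(a))\}.
\end{equation}
This has conditional mean zero given $Z(a)$, and so also given $U(a)$.

The marginals solve the continuity equation with velocity $v$. Superposition
gives a process $\tilde Z$ with the same marginals and $\tilde Z'=v(a,\tilde Z)$.
By (\ref{eq::chain}) applied to $\tilde Z$, its rank $\tilde U$ is constant. So
$\tilde Z(a)=F_a^{-1}(\tilde U)$ almost surely for each $a$. Finally,
$\E\int Z'^2=\E\int v(a,Z)^2+\E\int(Z'-v(a,Z))^2$, which is (\ref{eq::pythagoras}).
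\end{proof}

By continuity, the whole path of $\tilde Z$ is a measurable function of its rank.
From now on $U(a)=F_a(Y(a))$, so that $V=U(A)$.

\section{The Conservative Law}
\label{section::law}

\begin{theorem}\label{thm::main}
Assume (C1)--(C3).
\begin{enumerate}
\item[(i)] $\psi$ has exactly one minimizer $J_*$ in ${\cal J}$. There is a
measurable map $\Gamma:[0,1]\times\mathbb{R}\to C[0,1]$ such that
${\cal Y}=\Gamma(A,Y)$ almost surely under $J_*$.
\item[(ii)] If $(a_1,f_1)$ and $(a_2,f_2)$ are in the support of $J_*$, then
\begin{equation}\label{eq::nocross}
\{f_1(s)-f_2(s)\}\{f_1(t)-f_2(t)\}\ge0
\end{equation}
whenever $s,t\ge\max(a_1,a_2)$ or $s,t\le\min(a_1,a_2)$.
\item[(iii)] $\psi_*\ge\psi_0$, with equality if and only if $V$ is uniform. In that
case $\Gamma(A,Y)$ is the curve (\ref{eq::quantile}).
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Existence.} The functional $e$ is lower semicontinuous on $C[0,1]$, and the
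sets $\{f:|f(0)|\le k,\ e(f)\le k\}$ are compact. A minimizing sequence is
therefore tight. The maps $f\mapsto f(a)$ and $(a,f)\mapsto(a,f(a))$ are
continuous, so any weak limit is in ${\cal J}$ and is a minimizer. Let $J$ be any
minimizer.

{\em Ranks within a phase.} Fix $s\in(0,1)$ such that $B=\{A\le s\}$ has positive
probability. Given $B$, the process $(Y(a):s\le a\le1)$ has cdf's $F^B_a$ with
densities at most $L/J(B)$, so Lemma \ref{lemma::rank} applies to it. On $B$,
replace the part of the curve after $s$ by the quantile process of $(F_a^B)$ with
rank $F_s^B(Y(s))$. The new piece starts at $Y(s)$ almost surely. Every marginal
is unchanged. So is the observed point, because $A\le s$ on $B$. The new law is
thus in ${\cal J}$.

Since $J$ is a minimizer, the last term in (\ref{eq::pythagoras}) must vanish for
the conditional process. Hence, given $B$, each $Y(t)$ with $t\ge s$ is almost
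surely a nondecreasing function of the single variable $F_s^B(Y(s))$. The same
argument applies to $\{A\ge s\}$ on $[0,s]$.

{\em No crossing.} Suppose that (\ref{eq::nocross}) fails for two points in the
support of $J$, with $\max(a_1,a_2)\le s<t$. By continuity we may take
$s>\max(a_1,a_2)$. Small neighborhoods of the two points then lie in $\{A\le s\}$
and have positive probability. So two independent draws from $J(\cdot\,|A\le s)$
are, with positive probability, strictly ordered one way at $s$ and the other
way at $t$. This contradicts the previous step. The other case is symmetric.

{\em One curve through each point.} Let $J_{a,y}$ be the conditional law of
${\cal Y}$ given $(A,Y)=(a,y)$. Outside a Borel $P$-null set, it is concentrated on
$$
S_{a,y}=\{f:\ (a,f)\in{\rm supp}\,J,\ f(a)=y\}.
$$
Let $N$ be the Borel set of the remaining $(a,y)$ for which $J_{a,y}$ is not a
point mass. If $(a,y)\in N$, there are rationals $t,z$ such that $S_{a,y}$
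contains a curve with $f(t)>z$ and a curve with $f(t)<z$. For fixed $(a,t,z)$ this
can happen for at most one $y$. Indeed, if it happened for $y_1<y_2$, we could
choose $f_1\in S_{a,y_1}$ and $f_2\in S_{a,y_2}$ with $f_1(t)>z>f_2(t)$. That
violates (\ref{eq::nocross}) with $a_1=a_2=s=a$. Thus $\{y:(a,y)\in N\}$ is
countable for every $a$, and $P(N)=0$ by (C2).

{\em Uniqueness.} We use the usual averaging argument from optimal transport. If
$J$ and $J'$ are minimizers, so is $(J+J')/2$. Its conditional laws
$(J_{a,y}+J'_{a,y})/2$ must be point masses, so $J=J'$. This proves (i) and (ii).

For (iii), equation (\ref{eq::pythagoras}) gives $\psi_*\ge\psi_0$. If equality
holds, then ranks are constant under $J_*$ and $V=U(0)$ is uniform. Conversely,
let $V$ be uniform and let $\tilde Z$ be the quantile process with rank $V$. The
supports are intervals, so $\tilde Z(a)=F_a^{-1}(V)$ for all $a$ and
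$\tilde Z(A)=Y$. The law of $(A,\tilde Z)$ is in ${\cal J}$ and has effect $\psi_0$.
\end{proof}

We call $Y_*=\Gamma(A,Y)$ the {\em conservative curve}. By
Lemma \ref{lemma::kink} and uniqueness, it equals the true curve in every
population of the form (\ref{eq::kink}) that satisfies (C1)--(C3).

\bigskip

{\bf Atoms.}
Condition (C2) cannot be dropped. Let $A$ be uniform and let
$Y(a)=\sigma_1(A-a)_++\sigma_2(a-A)_+$, where $(\sigma_1,\sigma_2)$ is any pair of
fair signs independent of $A$. Then $Y=0$, (C1) holds and $\psi=1$. The marginals
do not depend on how the signs are coupled. The curve $|a-A|$ has the form
(\ref{eq::kink}), so Lemma \ref{lemma::kink} applied to $|Y(a)|$ shows that
$\psi\ge1$ on ${\cal J}$. Every coupling of the signs therefore gives a minimizer.

\section{The Conservative Effect}
\label{section::effect}

Let $Q(a,u)=F_a^{-1}(u)$ and $\ell(t)=\min(t,1-t)$. In this section we assume (C1)
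and the following.

\medskip\noindent
(D1) $Q$ is continuously differentiable on $[0,1]\times(0,1)$. With
$w=(\partial_uQ)^2$, we have
$\iint\{(\partial_aQ)^2+\ell(u)^2w\}\,da\,du<\infty$.\\
(D2) Overlap: $(A,V)$ has a density $q$ on $[0,1]^2$ with $1/M\le q\le M$.
\medskip

Smooth Normal and logistic location-scale families satisfy (D1). To interpret
(D2), suppose that ${\cal Y}$ is independent of $A$ given some covariate $X$,
observed or not, with propensity score $\pi(a|x)$. Conditioning on $X$ gives
\begin{equation}\label{eq::q}
q(a,u)=\E[\pi(a|X)\mid U(a)=u].
\end{equation}
So (D2) holds if the propensity score lies between $1/M$ and $M$.

Note that $w(a,u)=p_a(Q(a,u))^{-2}\ge L^{-2}$. By (\ref{eq::pythagoras}), every
$J\in{\cal J}$ with a finite effect satisfies
\begin{equation}\label{eq::excess}
\psi(J)=\psi_0+\E_J\int w(a,U(a))\,U'(a)^2da .
\end{equation}
Define
$$
K(a,u)=\P(A\le a,V\le u),\qquad R(u)=\P(V\le u),\qquad r=R',\qquad \Delta(u)=R(u)-u,
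$$
and let $G(a,u)=\int_0^aq(b,u)db/r(u)$ be the cdf of $A$ given $V=u$.

\subsection{A Formula for the Effect}

The unknown will be $H(a,u)=\P(A\le a,U(a)\le u)$, which records the ranks at dose
$a$ of the subjects whose observed dose has been passed. Call a continuous
function $H$ on $[0,1]^2$ {\em admissible} if it equals $u\Pi(a)$ on the boundary
of the square, it is Lipschitz in $u$ with $\theta\equiv\partial_uH\in[0,1]$, and
there is an $m\in L^2$ such that, for every $a$ and almost every $u$,
\begin{equation}\label{eq::H}
H(a,u)=K(a,u)-\int_0^am(b,u)\,db .
\end{equation}
With the convention $0/0=0$, let
$$
\Phi(H)=\iint w\,\frac{m^2}{\theta(1-\theta)}\,da\,du
=\iint w\,\frac{(\partial_aH-\partial_aK)^2}{\partial_uH\,(1-\partial_uH)}\,da\,du .
$$
This functional is convex, since $m^2/\theta+m^2/(1-\theta)$ is convex. We first
exhibit one admissible function.

\begin{lemma}\label{lemma::H0}
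There is an admissible $H_0$ with $\min(\theta,1-\theta)\ge\ell(a)/M^2$ and
$\Phi(H_0)\le200M^7\iint w\Delta^2<\infty$.
\end{lemma}

\begin{proof}
Let $K_1(a,u)=K(a,R^{-1}(u))$ and $\delta=1/(4M)$. Let $\chi(a)$ be $0$ where
$\ell(a)\le\delta$, $1$ where $\ell(a)\ge2\delta$, and linear in between. Put
$$
H_0=\begin{cases}
\chi K_1+(1-\chi)K,&a\le1/2,\\
\chi K_1+(1-\chi)(K-\Delta),&a\ge1/2.
\end{cases}
$$
This has the required boundary values. We have
$\partial_uK_1=G(a,R^{-1}(u))\in[a/M^2,\,1-(1-a)/M^2]$. For $a\le2\delta$ we have
$\partial_uK=\int_0^aq\in[a/M,1/2]$. For $a\ge1-2\delta$ we have
$1-\partial_u(K-\Delta)=\int_a^1q\in[(1-a)/M,1/2]$. The bound on $\theta$ follows.

Next, $K_1-K=\int_0^a\int_u^{R^{-1}(u)}q$ lies between $0$ and $-\Delta(u)$, and
$|R^{-1}(u)-u|\le M|\Delta(u)|$. Hence
$|m|\le(M^2+4M)|\Delta|\le5M^2|\Delta|$. Also $m=0$ where $\ell(a)<\delta$, and
$\theta(1-\theta)\ge1/(8M^3)$ elsewhere. This gives the bound on $\Phi$. It is
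finite by (D1), since $|\Delta(u)|\le M\ell(u)$.
\end{proof}

\begin{theorem}\label{thm::formula}
Assume (C1), (D1) and (D2). Then (C2) and (C3) hold, and
\begin{equation}\label{eq::formula}
\psi_*=\psi_0+\min\{\Phi(H):\ H\text{ admissible}\}.
\end{equation}
In particular,
\begin{equation}\label{eq::cvm}
4\int_0^1\frac{\Delta(u)^2}{\int_0^1w(a,u)^{-1}da}\,du
\ \le\ \psi_*-\psi_0\ \le\ 200M^7\iint w(a,u)\Delta(u)^2\,da\,du .
\end{equation}
Moreover, $\psi_*$ is still the infimum if we allow only those $J\in{\cal J}$ for
which ${\cal Y}$ is independent of $A$ given some covariate whose propensity score
is bounded away from zero.
\end{theorem}

\begin{proof}
Condition (C2) follows from (D2).

{\em From laws to functions.} Let $J\in{\cal J}$ have a finite effect. Set
$$
H(a,u)=J(A\le a,U(a)\le u),\qquad m(a,u)=\E[I(a)U'(a)|U(a)=u].
$$
Each $U(a)$ is uniform, so $H$ is continuous, has the required boundary values,
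and has $\theta(a,u)=\E[I(a)|U(a)=u]$. For smooth $\zeta$,
$$
I(a)\{\zeta(U(a))-\zeta(V)\}=\int_0^aI(b)\,\zeta'(U(b))\,U'(b)\,db .
$$
Taking expectations gives $\int\zeta'(K-H)\,du=\int_0^a\int\zeta'm\,du\,db$, which
is (\ref{eq::H}). By Lemma \ref{lemma::rank}, $m$ is the conditional covariance of
$I(a)$ and $U'(a)$ given $U(a)=u$. Therefore
$$
m^2\le\theta(1-\theta)\,\E[U'(a)^2|U(a)=u].
$$
By (\ref{eq::excess}), $H$ is admissible and $\psi(J)\ge\psi_0+\Phi(H)$.

{\em From functions to ranks.} Let $H_1$ be admissible with $\Phi(H_1)<\infty$. Fix
$\eta\in(0,1)$ and let $H=(1-\eta)H_1+\eta H_0$, so that
$\min(\theta,1-\theta)\ge\eta\ell(a)/M^2$. Integrating (\ref{eq::H}) against
$\zeta'$ and using the boundary values gives, for every smooth $\zeta$,
\begin{equation}\label{eq::source}
\int_0^1\zeta(u)\theta(a,u)\,du=\int_0^a\int_0^1(\zeta q+\zeta'm)\,du\,db .
\end{equation}
Divide $(0,1)$ into blocks $B_j=[t_j,t_{j+1}]$, $j\in\mathbb{Z}$, so short that
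$M|B_j|\le\eta^2\ell(a)/M^2$ for $a\in B_j$. On $B_j$, split the uniform density
into three parts:
$$
\rho_+=\theta-\int_{t_j}^aq(b,u)db,\qquad
\rho_0=\int_{B_j}q(b,u)db,\qquad
\rho_-=1-\theta-\int_a^{t_{j+1}}q(b,u)db .
$$
These will be the subjects observed before, during and after the block. By the
choice of blocks, $\rho_+\ge(1-\eta)\theta$ and $\rho_-\ge(1-\eta)(1-\theta)$. By
(\ref{eq::source}), the three parts, extended by zero to $u\in\mathbb{R}$, are
weakly continuous and have constant masses. They solve the continuity equation
with velocities $m/\rho_+$, $0$ and $-m/\rho_-$. Applying superposition to each
part gives a random label in $\{+,0,-\}$ and a path on $B_j$ with uniform
marginals. The path is constant when the label is $0$.

At $t_{j+1}$, the subjects labeled $0$ or $+$ in block $j$ have rank density
$\theta(t_{j+1},\cdot)$. So do the subjects labeled $+$ in block $j+1$. We may
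therefore glue consecutive blocks, conditionally independently given the rank
and membership of this group. Kolmogorov's extension theorem gives a sequence of
labels and a continuous process $U$ on $(0,1)$ with uniform marginals and
$$
\E\int w(a,U)U'^2=\iint w\Bigl(\frac{m^2}{\rho_+}+\frac{m^2}{\rho_-}\Bigr)
\le\frac{\Phi(H)}{1-\eta}.
$$
Since $w\ge L^{-2}$, the paths extend absolutely continuously to $[0,1]$.

A label $0$ or $+$ is always followed by $+$, so at most one block has label $0$.
Block $j$ has it with probability $\P(A\in B_j)$, and these sum to one. So almost
surely exactly one block, $B_N$, has label $0$. Let $V$ be the value of $U$ on
$B_N$, and draw $A$ from the density proportional to $q(\cdot,V)$ on $B_N$. Then
$U(A)=V$, and $(A,V)$ has density $q$.

{\em From ranks to outcomes.} Some care is needed because $Q$ may be unbounded.
Let $D=\partial_aQ(a,U)+\partial_uQ(a,U)U'$, which is in $L^2(d\P\,da)$, and define
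$Y(a)=Q(A,V)+\int_A^aD$. Let $U_\delta$ be $U$ clipped to $[\delta,1-\delta]$. The
curve $Q(a,U_\delta(a))$ is absolutely continuous, and it equals $Q(A,V)$ at $a=A$
once $\delta$ is small. The squared $L^2$ distance from its derivative to $D$ is at
most
$$
2\,\E\int D^2\,\one\{\ell(U)\le\delta\}\,da
+2\delta\int\{\partial_aQ(a,\delta)^2+\partial_aQ(a,1-\delta)^2\}\,da .
$$
Since $(\partial_aQ)^2$ is integrable, this tends to zero along some sequence
$\delta\to0$. Hence $Y(a)=Q(a,U(a))$ almost surely for each $a$. The law $J$ of
$(A,{\cal Y})$ is thus in ${\cal J}$ and has a finite effect. By (\ref{eq::excess})
and convexity,
$$
\psi(J)\le\psi_0+\Phi(H_1)+\frac{\eta}{1-\eta}\,\Phi(H_0).
$$
Taking $H_1=H_0$ proves (C3). Letting $\eta\to0$ and using the first step proves
(\ref{eq::formula}). The minimum is attained by the function $H$ of $J_*$.

{\em The bounds.} The upper bound in (\ref{eq::cvm}) is Lemma \ref{lemma::H0}. For
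the lower bound, (\ref{eq::H}) at $a=1$ gives $\Delta(u)=\int_0^1m(a,u)da$. Now use
the Cauchy--Schwarz inequality and $\theta(1-\theta)\le1/4$.

{\em Covariates.} In the construction, take $X=(N,U(\cdot))$, which can be coded as
a real number. Then ${\cal Y}$ is a function of $X$, and $A$ has a density given
$X$. It remains to bound that density below. For $t$ near $1$, the density
$q_t=1+t(q-1)$ satisfies (D2) with $2M$ in place of $M$. The corresponding
minimum $\psi_*(t)$ is finite. It is convex in $t$, as one sees by mixing laws, so
it is continuous at $t=1$. For $t>1$, carry out the construction for $q_t$, and
with probability $1-1/t$ replace the dose by an independent uniform one. The
curves are unchanged and the propensity score is at least $1-1/t$. The new pair
$(A,U(A))$ has density $q_t/t+1-1/t=q$. Let $t\downarrow1$.
\end{proof}

For a location family, $w$ does not depend on $a$, and both sides of
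(\ref{eq::cvm}) are multiples of the weighted Cram\'er--von Mises distance
$\int w\Delta^2du$. The order of the excess effect is then set by the marginal law
of $V$ alone. The last part of the theorem shows that assuming ignorability given
unknown covariates does not improve the bound.

\subsection{A First Order Formula for the Curves}

When $V$ is nearly uniform we can correct (\ref{eq::quantile}) explicitly. The
dependence between $A$ and $V$ need not be weak. We add one condition.

\medskip\noindent
(D3) $q$ and $w$ are continuously differentiable in $u$. Both $|\partial_u\log q|$
and $|\partial_u\log w|$ are at most $M/\ell(u)$, and $w(a,u)\le Mw(b,u)$ for all
$a,b,u$.
\medskip

The conditions on $w$ again hold for Normal and logistic location-scale families.
Let $\varepsilon=\sup_u|r(u)-1|$ and define
$$
C(u)=\int_0^1\frac{G(1-G)}{w}\,da,\qquad
\kappa=\int_0^1\frac{\Delta(u)^2}{C(u)}\,du,\qquad
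\xi(a,u)=\frac{\Delta(u)}{C(u)}\cdot\frac{I(a)-G(a,u)}{w(a,u)} .
$$

\begin{theorem}\label{thm::expansion}
Assume (C1) and (D1)--(D3). There is a constant $c$, depending only on $M$, such
that
$$
|\psi_*-\psi_0-\kappa|\le c\,\varepsilon\kappa
\qquad\text{and}\qquad
\E\sup_a\Bigl|F_a(Y_*(a))-V-\int_A^a\xi(b,V)\,db\Bigr|^2\le cL^2\varepsilon\kappa .
$$
\end{theorem}

For fixed marginals $\kappa=O(\varepsilon^2)$. So the approximation
$$
Y_*(a)\approx F_a^{-1}\left(V+\frac{\Delta(V)}{C(V)}
\int_A^a\frac{\one(A\le b)-G(b,V)}{w(b,V)}\,db\right)
$$
makes a correction of size $O(\varepsilon)$ to the rank, and leaves a root mean
square error of size $O(\varepsilon^{3/2})$. If observed ranks tend to be high, so
that $\Delta<0$, the corrected rank peaks at the dose the subject took.

\begin{proof}
Below, $c$ and the constants in $\asymp$ depend only on $M$. Write
${\cal E}=\psi_*-\psi_0$, $\bar w(u)=\int w\,da$ and $k=1/(wC)$. By (D2) and (D3),
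$$
G\asymp a,\qquad 1-G\asymp1-a,\qquad w\asymp\bar w,\qquad k\asymp1,\qquad
\kappa\asymp\int\bar w\Delta^2 .
$$
The logarithmic $u$-derivatives of $G$, $1-G$, $w$ and $k$ are bounded by
$c/\ell(u)$. Also $|\Delta'|\le\varepsilon\le M$ and
$|\Delta|\le\varepsilon\ell(u)$. By (\ref{eq::cvm}), ${\cal E}\le c\kappa$.

{\em Upper bound.} Define $H$ by (\ref{eq::H}) with $m=\Delta kG(1-G)$. Then
$\int_0^1m\,da=\Delta$, the boundary values are correct, and
$|\partial_um|\le c\varepsilon$. Therefore
$$
\theta=rG-\int_0^a\partial_um\ge(1-c\varepsilon)G,\qquad
1-\theta=r(1-G)-\int_a^1\partial_um\ge(1-c\varepsilon)(1-G).
$$
If $c\varepsilon\le1/2$, then $H$ is admissible and
$\Phi(H)\le(1-c\varepsilon)^{-2}\kappa$. Otherwise we use ${\cal E}\le c\kappa$. In
both cases ${\cal E}\le(1+c\varepsilon)\kappa$, after enlarging $c$.

{\em Lower bound.} Now let $U$, $H$, $\theta$ and $m$ belong to $J_*$. Since
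$\E[U'|U]=0$ and $\int_0^1m\,da=\Delta$,
$$
\E\int w(a,U)\,U'\,\xi(a,U)\,da=\iint\frac{\Delta}{C}\,m=\kappa .
$$
Also $\E[(I-G)^2|U]=G(1-G)+(1-2G)(\theta-G)$. Expanding the square gives
\begin{equation}\label{eq::square}
\E\int w(a,U)\{U'-\xi(a,U)\}^2da={\cal E}-\kappa+\iint h\,(\theta-G),
\qquad h=wk^2\Delta^2(1-2G).
\end{equation}
Here $|h|\le c\bar w\Delta^2$ and $|\partial_uh|\le c\varepsilon\bar w|\Delta|$.

Write $\theta-G=(r-1)G+\partial_u(H-K)$. The first term contributes at most
$c\varepsilon\kappa$ in absolute value to the last integral in (\ref{eq::square}).
We integrate the second by parts in $u$. The boundary terms are at most
$c\bar w\Delta^2\ell(u)$. Since $\bar w\Delta^2$ is integrable, they vanish along
suitable sequences $u\to0$ and $u\to1$. By (\ref{eq::H}),
$\iint\bar w(H-K)^2\le\iint\bar wm^2\le c{\cal E}$. So the second term contributes
at most
$$
c\varepsilon\iint\bar w\,|\Delta|\,|H-K|\le c\varepsilon\sqrt{\kappa{\cal E}}
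\le c\varepsilon\kappa .
$$
The left side of (\ref{eq::square}) is nonnegative, so
${\cal E}\ge(1-c\varepsilon)\kappa$. By the upper bound, the left side is also at
most $c\varepsilon\kappa$.

{\em The curves.} We have $|\partial_u\xi|\le c\varepsilon$ and
$|U(a)-V|\le\int_0^1|U'|$. Thus
$$
\sup_a\Bigl|U(a)-V-\int_A^a\xi(b,V)db\Bigr|
\le\int_0^1|U'-\xi(b,U)|\,db+c\varepsilon\int_0^1|U'|\,db .
$$
Square, take expectations, and use $w\ge L^{-2}$ together with (\ref{eq::excess})
and (\ref{eq::square}).
\end{proof}

\section{Inference}
\label{section::inference}

We return to (C1)--(C3). Let $(A_i,Y_i)$, $i\le n$, be independent draws from $P$.
The marginals enter only through
$$
T(t,y)=\int_0^tF_a(y)\,da .
$$
Suppose we have an estimator with $\P(\sup|\hat T-T|>\eta_n)\le\alpha_n$. It need
not be independent of the sample. For instance, $T$ is the joint cdf of dose and
outcome in a trial with uniform doses. If the trial has $n$ subjects, its
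empirical cdf allows $\alpha_n=n^{-2}$ and $\eta_n=O(\sqrt{\log n/n})$.

Let $\delta_n=\eta_n+(2+\sqrt{\log(1/\alpha_n)})/\sqrt n$. Call continuous curves
$f_1,\ldots,f_n$ {\em feasible} if
$$
f_i(A_i)=Y_i\ \text{ for all }i,\qquad
\sup_{t,y}\Bigl|\frac1n\sum_i\int_0^t\one(f_i(a)\le y)\,da-\hat T(t,y)\Bigr|\le\delta_n .
$$
Let $\hat\psi$ be the infimum of $n^{-1}\sum_ie(f_i)$ over feasible curves. When it
is finite, let $\hat Y_1,\ldots,\hat Y_n$ be feasible curves that come within $1/n$
of it.

\begin{theorem}\label{thm::inference}
Assume (C1)--(C3).
\begin{enumerate}
\item[(i)] Whichever $J\in{\cal J}$ generates the subjects, their true curves satisfy
$n^{-1}\sum_ie({\cal Y}_i)\ge\hat\psi$ with probability at least $1-2\alpha_n$.
\item[(ii)] If $\delta_n\to0$ and $\sum_n\alpha_n<\infty$ then, almost surely,
$$
\hat\psi\to\psi_*\qquad\text{and}\qquad
\frac1n\sum_i\sup_a|\hat Y_i(a)-Y_{*i}(a)|\to0,
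$$
where $Y_{*i}=\Gamma(A_i,Y_i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $n$ independent curves with marginals $P_a$, and let $F_{n,a}$ be their
empirical cdf at dose $a$. The inequality
$\P(\sup_y|F_{n,a}-F_a|>x)\le2e^{-2nx^2}$ \citep{massart} shows that
$\int_0^1\sup_y|F_{n,a}-F_a|\,da$ has mean at most $2/\sqrt n$. Changing one curve
changes this quantity by at most $1/n$. By the bounded differences inequality,
it exceeds $\delta_n-\eta_n$ with probability at most $\alpha_n$. So the true curves
are feasible with probability at least $1-2\alpha_n$, which proves (i).

The same holds for the curves $Y_{*i}$, which are independent draws from $J_*$. By
the Borel--Cantelli lemma and the strong law, the following hold almost surely.
The $Y_{*i}$ are feasible for all large $n$, so $\limsup\hat\psi\le\psi_*$. Also
$\sup|\hat T-T|\to0$, and the empirical law of $(A_i,Y_i,Y_{*i})$ converges weakly
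to the law of $(A,Y,\Gamma(A,Y))$. Fix such a realization.

Let $\nu_n$ be the empirical law of $(A_i,Y_i,Y_{*i},\hat Y_i)$. These laws are
tight, because the mean of $e(\hat Y_i)$ is bounded and
$|\hat Y_i(0)|\le|Y_i|+e(\hat Y_i)^{1/2}$. Let $(A,Y,\Gamma(A,Y),f)$ follow the limit
law along some subsequence. Then $f(A)=Y$. If $A'$ is an independent uniform
dose, feasibility shows that $(A',f(A'))$ has cdf $T$. So $f(a)\sim P_a$ for almost
every $a$, and by continuity for every $a$. Hence the law of $(A,f)$ is in
${\cal J}$, and along the subsequence
$$
\psi_*\le\E[e(f)]\le\liminf\hat\psi\le\psi_* .
$$
By Theorem \ref{thm::main}, $f=\Gamma(A,Y)$.

Every subsequence has a further subsequence of this kind. Thus
$\hat\psi\to\psi_*$, and the empirical law of $\|\hat Y_i-Y_{*i}\|_\infty$ converges
to a point mass at zero. Its second moment is bounded, because the two curves
agree at $A_i$ and so
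$\|\hat Y_i-Y_{*i}\|_\infty^2\le2e(\hat Y_i)+2e(Y_{*i})$. Its mean therefore tends
to zero.
\end{proof}

\section{Examples}
\label{section::examples}

{\bf The Hirano--Imbens Model.}
\citet{bkw} illustrate (\ref{eq::quantile}) with a model of \citet{hi}, in which
doses range over $(0,\infty)$. Let $S$ be the sum of two independent unit
exponentials. Given $S$, the dose is exponential with rate $S$, and
$$
Y(a)=a+Se^{-aS}+\epsilon=a+\pi(a|S)+\epsilon,\qquad\epsilon\sim N(0,1).
$$
By (\ref{eq::q}), $q(a,u)$ is the posterior mean of $\pi(a|S)$ given that
$\pi(a|S)+\epsilon=Q(a,u)-a$. Under standard Normal noise, the derivative of a
posterior mean is the posterior variance, which is positive here. So $q(a,u)$ is
strictly increasing in $u$, and so is the density $r(u)=\int q(a,u)da$ of $V$. Thus
$V$ is not uniform, and no population of quantile curves could have generated
these data. The curves (\ref{eq::quantile}) are stochastically too large at every
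dose.

\bigskip

{\bf An Effect That a Trial Cannot See.}
Let every $P_a$ be the standard logistic law, so that $\psi_0=0$ and the curves
(\ref{eq::quantile}) are horizontal. Suppose that the observational data have
$$
q(a,u)=1+\beta\,a(1-a)(2u-1),\qquad|\beta|<4 .
$$
Then $A$ is uniform and $w=\{u(1-u)\}^{-2}$. The function $H(a,u)=au$ is admissible,
with $\theta=a$ and $m=-\beta a(1-a)u(1-u)$. Theorem \ref{thm::formula} gives
$\psi_*\le\Phi(H)=\beta^2/6$. On the other hand,
$$
\gamma=\frac\beta6\int_0^1(2u-1)\log\frac{u}{1-u}\,du=\frac\beta6,
$$
so (\ref{eq::moment}) gives $\psi_*\ge\beta^2/6$. Hence $\psi_*=\beta^2/6$, and the
equality case of Lemma \ref{lemma::kink} identifies the conservative curve:
$$
Y_*(a)=\begin{cases}
Y-\frac\beta2\,(A^2-a^2),&a\le A,\\[2pt]
Y-\frac\beta2\,\{(1-A)^2-(1-a)^2\},&a\ge A .
\end{cases}
$$
Either data source alone is consistent with the treatment having no effect on
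anyone. Together they force a mean squared slope of at least $\beta^2/6$.

\section{Conclusion}

Conservative imputation of counterfactual curves remains well defined under
arbitrary confounding, once the law of the observed points is imposed as a
constraint. There is still exactly one flattest law, and it still assigns one
curve to each observed point. The quantile curve is the special case in which
$F_A(Y)$ is uniform, and this can be checked from data.

Our proofs use the ordering of both the dose and the outcome, so they do not
cover vectors in either role. We have also not obtained a rate in
Theorem \ref{thm::inference}. That would call for a quantitative form of the
uniqueness in Theorem \ref{thm::main}.

\end{document}
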